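# Reasoning Beyond the Seen Domain: SGD Finds the Minimal Weighted Automaton in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers what a neural network computes on inputs withheld during training. For logical targets, [ABC+22] found that common architectures favor low-degree solutions, which fail on such inputs, and asked for a bias towards short descriptions instead. We prove that stochastic gradient descent (SGD) on an overparameterized bilinear recurrent network has such a bias. The target is any weighted automaton. This class contains the regular languages, counters, staircase functions and hidden Markov models. Training uses one possibly noisy scalar label per word, a Gaussian initialization, and occasional weight noise as the only regularizer. The network first memorizes the training words and then approaches a copy of the *minimal* automaton. The running time is polynomial in the inverse accuracy and in a parameter $\kappa$ that measures the size and conditioning of a Hankel block of the target. The training words have length $O(\log\kappa)$, whatever the length at testing. As consequences, we obtain worst-case length generalization, and a global guarantee for learning hidden Markov models by SGD.

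## 1 Introduction

The pointer value retrieval (PVR) benchmark [ZRKB21] tests whether a network has learned a rule by withholding part of the input space. In the Boolean version of [ABC+22], one coordinate is frozen at training. There, MLPs and Transformers tend to learn the lowest-degree function that fits the data, and their test error is close to the Boolean influence of the frozen coordinate. That work suggests that a minimum description length bias could avoid this error, and leaves open how to obtain one.

Consider, for instance, the parity of $N$ bits. Every coordinate has influence 1, so a low-degree learner fails as soon as one coordinate is frozen. Yet parity applies the same rule at every position, and short words already display this rule. We ask whether gradient descent finds such a rule when the network is large enough to memorize the data instead. We answer this for all rules given by a linear update of a finite-dimensional state.

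Let $\Sigma$ be an alphabet of size $q\ge2$. For matrices $(T_x)_{x\in\Sigma}$ and a word $w=x_1\cdots x_t$, write $T_w=T_{x_1}\cdots T_{x_t}$, with $T_\emptyset=I$ for the empty word.

**Definition 1 (Weighted automaton).** A weighted automaton of dimension $k$ consists of a row vector $a_*$, matrices $T_x\in\mathbb R^{k\times k}$ and a column vector $b_*$. It computes $f(w)=a_*T_wb_*$. It is *minimal* if no automaton of smaller dimension computes $f$.

The minimal dimension equals the rank of the Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$ [CP71, Fli74]. We denote it by $k$ and assume $k\ge1$. Let $H_d$ be the block of this matrix with $|u|,|v|\le d$.

**Definition 2 (Complexity).** The function $f$ has complexity at most $\kappa$ if, for some $d\ge0$,
$$q^{d+1}\le\kappa,\qquad \sigma_k(H_d)\ge1/\kappa,\qquad |f(w)|\le\kappa\, q^{|w|/4}\ \text{ for all } w,$$
where $\sigma_k$ is the $k$-th singular value.

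**Remark 1.** Every weighted automaton with polynomially growing values has finite complexity. Any other one does after its labels are multiplied by $c^{|w|}$ for a small $c>0$. Some examples are:

- Parity, the sum of the bits, and the variant of PVR in which a marker symbol indicates a window of fixed size. Here $\kappa$ is a constant.
- The indicator that a product of elements of a finite group $\mathcal G$ is the identity. Here $k=|\mathcal G|$ and $H_1$ contains a permutation matrix of that size, so $\kappa=|\mathcal G|^2$ suffices.
- The indicator of one unknown word of length $d$. Here $\kappa=q^{d+1}$ suffices, and any learner needs $\Omega(q^d)$ labels. A polynomial dependence on $\kappa$ is thus unavoidable.

**Definition 3 (Bilinear recurrent network).** A network of width $m$ has parameters $\theta=(a,(A_x)_{x\in\Sigma},b)$, with $a\in\mathbb R^{1\times m}$, $A_x\in\mathbb R^{m\times m}$ and $b\in\mathbb R^{m\times1}$. Its output is $g_\theta(w)=aA_wb$. It is a *copy of the minimal automaton* of $f$ if
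$$\theta=\big(a_*Z,\ (YT_xZ)_x,\ Yb_*\big)$$
for a minimal automaton $(a_*,T,b_*)$ of $f$ and matrices $Y,Z$ with $ZY=I_k$.

A copy computes $f$ exactly on all words. The architecture is the second-order network of [GMC+92] with linear activation, and it performs well empirically on state tracking [EM25].

We study the *length holdout*: only words of length at most $L$ are seen at training, so all coordinates beyond $L$ are withheld at once.

### 1.1 Contributions of this paper

1. We prove that SGD, with all parameters trained jointly and without constraints, reaches a copy of the minimal automaton to any accuracy $\delta$ in time $\mathrm{poly}(\kappa,1/\delta)$ (Theorem 1). The width and the set of training words do not depend on $\delta$.
2. We prove that the same run first fits all training words while predicting almost zero on all words that are one letter longer (Theorem 1(i)). Extrapolation is therefore not forced by the data and the architecture.
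3. The main step is a landscape result: every approximate stationary point with a small objective is close to a copy of the minimal automaton (Theorem 2).
4. For polynomially growing targets, we deduce error at most $\epsilon$ on *every* word of length at most $N$, in time $\mathrm{poly}(\kappa,N,1/\epsilon)$ (Corollary 1). We also deduce that SGD learns hidden Markov models in polynomial time under the rank condition of spectral methods (Corollary 2).

### 1.2 The minimal-automaton bias: illustration

Take $\Sigma=\{\pm1\}$ and the staircase function
$$f(x_1\cdots x_t)=x_1+x_1x_2+\dots+x_1\cdots x_t .$$
On $N$ bits, coordinate $i$ has influence $N-i+1$. This is the error $\frac12\mathbb E(f-g)^2$ that the low-degree hypothesis predicts when $x_i$ is frozen [ABC+22, Lemma 1].

The same function is computed by the automaton
$$a_*=(1,0),\qquad T_x=\begin{pmatrix}x&x\\0&1\end{pmatrix},\qquad b_*=(0,1)^\top .$$
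Corollary 1 shows that training on words of a fixed constant length gives error at most $\epsilon$ on all of $\{\pm1\}^N$, in time $\mathrm{poly}(N/\epsilon)$. Thus all but constantly many coordinates are withheld, and the error is still arbitrarily small.

The bias comes from the noise. Define the forward and backward states
$$\phi(u)=aA_u,\qquad \psi(v)=A_vb,\qquad\text{so that } g_\theta(uv)=\phi(u)\psi(v).$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Adding independent $\mathcal N(0,\tau I)$ vectors to $a$ and $b$ preserves the mean of the output and gives it variance
$$\tau\|\phi(w)\|^2+\tau\|\psi(w)\|^2+\tau^2\|A_w\|^2. \tag{1}$$
The first two terms penalize the two factors of the Hankel matrix, which favors low rank. The third penalizes transitions in unused directions, which could otherwise amplify errors on long words. The difficulty is that the factors are polynomials in shared parameters, and that the data constrain only part of their product.

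### 1.3 Related literature

**Generalization on the unseen.** A bias towards minimal degree is proved for linear regression in [ABC+22], and for random features and certain linear networks in [ABLR24]. See [PBA24] for non-Boolean inputs. Length generalization of trained Transformers is proved in [HWS+25] for two families of group actions, with the intermediate states supplied as a chain of thought. In [Mus26], the minimum weight norm of finite-precision looped networks is related to Kolmogorov complexity.

**Gradient descent on recurrent networks.** Wide recurrent networks fit their training data [ALS19]. Linear dynamical systems, which have a single transition matrix, are learned by a gradient method under a condition on the characteristic polynomial [HMR18]. The closest result on implicit bias is [CMG+23]. It proves extrapolation at any width for one symmetric transition matrix, assuming a balanced teacher, a balanced initialization and convergence of the loss. Here the transitions depend on the input and need not commute or be symmetric, and convergence is proved. Our first phase is lazy training [COB19]. A lazy phase followed by a slow regularized phase is also the mechanism for grokking in [LJL+24].

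**Learning automata.** Weighted automata can be learned with queries [BBB+00] or by spectral methods [HKZ12, RLP19]; the last reference also identifies them with bilinear networks. See [Che26] for random deterministic automata. These algorithms are designed for the purpose, whereas our question concerns SGD. Several of our ingredients are classical. Noise acts as a sensitivity penalty [Bis95, JGH96], minimizing sensitivity balances a linear system [MR76, Moo81], and nuclear norms promote realizations of low order [FHB01, BQC12].

## 2 Seen domain: SGD finds the minimal automaton

Fix a width $m$ and a parameter $0<\lambda\le m^{-400}$. Put
$$\ell=\Big\lfloor\frac{\log_q m}{100}\Big\rfloor,\qquad L=2\ell,\qquad \tau=m^{-30},\qquad \mu(w)=q^{-2|w|}\,m^{-150(|w|-\ell)_+/\ell}.$$
A training word is drawn from $\Sigma^{\le L}$ with probability proportional to $\mu$. Its letters are thus uniform, and its length follows a geometric law that steepens after $\ell$. Its label $y$ satisfies $\mathbb E[y\mid w]=f(w)$ and $|y|\le\kappa q^{|w|/4}$. We make no attempt to optimize exponents.

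**Definition 4 (SGD with occasional weight noise).** Initialize $a=(1,\dots,1)$, $b=0$, and the entries of all $A_x$ independently from $\mathcal N(0,1/m)$. At each step:

1. Draw $\lceil\lambda^{-60}\rceil$ independent examples.
2. For each example independently, with probability $\lambda/\tau$, evaluate the network with $\mathcal N(0,\tau I)$ noise added to $a$ and to $b$. Otherwise evaluate it without noise.
3. Let $\widehat\nabla$ be the average gradient of the square loss, multiplied by the normalizing constant $\mu(\Sigma^{\le L})\in[1,2]$.
4. If $\|\widehat\nabla\|\le\lambda^3/2$, stop. Otherwise set $\theta\leftarrow\theta-\eta\widehat\nabla$, where $\eta=\lambda^{16}$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $f$ have complexity at most $\kappa$, and let $m\ge\kappa^C$ and $\lambda\le m^{-400}$. With probability at least $1-m^{-1/4}$, SGD stops within $\lambda^{-23}$ steps, and:*

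*(i) some iterate has $|g_\theta(w)-f(w)|\le m^{-100}$ for all $|w|\le L$, and $|g_\theta(w)|\le m^{-1/10}$ for all $|w|=L+1$;*

*(ii) the final iterate is within distance $\lambda^{1/5}$ of a copy of the minimal automaton of $f$.*

The algorithm needs an upper bound on $\kappa$, but not $k$ or $d$. With $m=\lceil\kappa^C\rceil$, the training length is $O(\log_q\kappa)$.

By (1), the vector $\widehat\nabla$ is an unbiased estimate of the gradient of
$$J(\theta)=\sum_{|w|\le L}\mu(w)\Big[(g_\theta(w)-f(w))^2+\lambda\big(\|\phi(w)\|^2+\|\psi(w)\|^2+\tau\|A_w\|^2\big)\Big]. \tag{2}$$
Memorization brings $J$ below $\lambda m^2$. The next result shows that, below this level, training can only stall near the minimal automaton.

**Theorem 2.** *Under the assumptions of Theorem 1, every $\theta$ with $J(\theta)\le\lambda m^2$ and $\|\nabla J(\theta)\|\le\lambda^3$ is within distance $\lambda^{1/5}$ of a copy of the minimal automaton of $f$.*

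The proof is in Appendix A. It builds candidate matrices $Y,Z$ from the states on short words and tests stationarity in three directions. A change of basis shows that $Y$ and $Z$ are bounded and controls the angle between them. A second direction, whose effect telescopes along each word, reduces the residual and the superfluous part of the states together. A third removes the unused transitions. Theorem 1 is deduced in Appendix B.

## 3 Unseen domain

Both results below concern the final iterate, on the event of Theorem 1. They are proved in Appendix C.

### 3.1 Length generalization

**Corollary 1.** *Let $N\ge1$, $\epsilon\in(0,1)$ and $B=\max\{1,\max_{|w|\le N+2d}|f(w)|\}$. If also $\lambda^{1/5}\le\epsilon/(mNB^2)$, then*
$$|g_\theta(w)-f(w)|\le\epsilon\qquad\text{for every word with }|w|\le N.$$

For integer-valued targets, rounding therefore gives the exact answer on all these words. This includes non-regular tasks, such as deciding majority from the sum of the bits.

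### 3.2 Hidden Markov models

Consider a hidden Markov model with $k$ states and outputs $X_1,X_2,\ldots\in\Sigma$. Let $f(w)$ be the probability that the output starts with $w$. To label a training word $w$, draw a fresh trajectory and let $y$ indicate whether it starts with $w$. Training then uses only observed trajectories of length $L$.

**Corollary 2.** *Suppose that the matrix $(\mathbb P(X_1=x,X_2=x'))_{x,x'}$ has $k$-th singular value at least $\sigma>0$. Then $f$ has complexity at most $\kappa=\max\{q^2,1/\sigma\}$. If $\epsilon\in(0,1)$ and $\lambda^{1/5}\le\epsilon/(mN)$, then*
$$\sum_{|w|=N}\big|g_\theta(w)-\mathbb P(X_1\cdots X_N=w)\big|\le\epsilon .$$

The cost is polynomial in $q$, $1/\sigma$, $N$ and $1/\epsilon$. As in [HKZ12], the output is a weighted automaton, whose matrices need not be stochastic.

## 4 Conclusion

For bilinear recurrent networks, SGD with occasional weight noise has the kind of description length bias sought in [ABC+22]. It selects the smallest weighted automaton for the target, in polynomial time and from short words. The result does not address MLPs or Transformers, and its exponents are far too large to guide practice. Natural next steps are: (1) obtaining realistic exponents; (2) allowing general length distributions, since our proof uses the change of slope in $\mu$; (3) withholding patterns among the short words; (4) treating nonlinear recurrences and tree-structured inputs.

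## References

[ABC+22] E. Abbe, S. Bengio, E. Cornacchia, J. Kleinberg, A. Lotfi, M. Raghu, C. Zhang. Learning to reason with neural networks: generalization, unseen data and Boolean measures. NeurIPS, 2022.

[ABLR24] E. Abbe, S. Bengio, A. Lotfi, K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. JMLR, 2024.

[ALS19] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.

[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. J. ACM, 2000.

[Bis95] C. Bishop. Training with noise is equivalent to Tikhonov regularization. Neural Computation, 1995.

[BQC12] B. Balle, A. Quattoni, X. Carreras. Local loss optimization in operator models: a new insight into spectral learning. ICML, 2012.

[Che26] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

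[CMG+23] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. ICLR, 2023.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[CP71] J. Carlyle, A. Paz. Realizations by stochastic finite automata. JCSS, 1971.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[EM25] M. R. Ebrahimi, R. Memisevic. Revisiting bi-linear state transitions in recurrent neural networks. NeurIPS, 2025.

[FHB01] M. Fazel, H. Hindi, S. Boyd. A rank minimization heuristic with application to minimum order system approximation. American Control Conference, 2001.

[Fli74] M. Fliess. Matrices de Hankel. J. Math. Pures Appl., 1974.

[GMC+92] C. L. Giles, C. Miller, D. Chen, H. Chen, G. Sun, Y. Lee. Learning and extracting finite state automata with second-order recurrent neural networks. Neural Computation, 1992.

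[HKZ12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.

[HMR18] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[HWS+25] Y. Huang, Z. Wen, A. Singh, Y. Chi, Y. Chen. Transformers provably learn chain-of-thought reasoning with length generalization. NeurIPS, 2025.

[JGH96] K. Jim, C. L. Giles, B. Horne. An analysis of noise in recurrent neural networks: convergence and generalization. IEEE Trans. Neural Networks, 1996.

[LJL+24] K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.

[Moo81] B. Moore. Principal component analysis in linear systems. IEEE Trans. Automatic Control, 1981.

[MR76] C. Mullis, R. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. IEEE Trans. Circuits and Systems, 1976.

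[Mus26] T. Musat. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.

[PBA24] D. Pushkin, R. Berthier, E. Abbe. On the minimal degree bias in generalization on the unseen for non-Boolean functions. ICML, 2024.

[RLP19] G. Rabusseau, T. Li, D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. AISTATS, 2019.

[ZRKB21] C. Zhang, M. Raghu, J. Kleinberg, S. Bengio. Pointer value retrieval: a new benchmark for understanding the limits of neural network generalization. arXiv:2107.12580.

## Appendix A. Proof of Theorem 2

### A.1 Conventions

We write $x\lesssim y$ if $x\le(\kappa L)^{C'}y$ for an absolute constant $C'$ that does not depend on $C$. We write $\tilde O(y)$ for a quantity of norm $\lesssim y$. Since $L\le\log_2m$ and $m\ge\kappa^C\ge2^C$, each hidden factor is below any fixed positive power of $m$ once $C$ is large. We take $C$ large throughout.

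**Norms.** For matrix-valued functions on words, put
$$\langle X,X'\rangle=\sum_{|w|\le L}\mu(w)\operatorname{tr}\big(X(w)^\top X'(w)\big),\qquad \|X\|_L^2=\langle X,X\rangle.$$
Let $\|X\|_{\rm all}$ be the same norm with the sum over all words. We regard $A$ and $T$ as the functions $w\mapsto A_w$ and $w\mapsto T_w$. Products with fixed matrices are pointwise. The function $T^{(1)}$ equals $T$ on single letters and zero elsewhere.

Define $(X*X')(w)=\sum_{uv=w}X(u)X'(v)$. Since $\mu(uv)\le\mu(u)\mu(v)$, Cauchy–Schwarz gives
$$\|X*X'\|_L\le\sqrt{L+1}\,\|X\|_L\|X'\|_L. \tag{3}$$
Adding a letter divides $\mu$ by at most $K=q^2m^{150/\ell}$. Hence, for fixed $u,v$,
$$\|w\mapsto X(uwv)\|_{\rm all}\le K^{(|u|+|v|)/2}\|X\|_{\rm all}. \tag{4}$$
Let $j=\lfloor\ell/300\rfloor$. As $m\le q^{200\ell}$, we have $K\le q^{30002}$. For an absolute $c>0$, it follows that
$$K^{d+1}\lesssim1,\qquad K^j\le m,\qquad q^{-j/4}\lesssim m^{-c},\qquad j\ge 2d+1 .$$

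**The target.** For a minimal automaton, put $\phi_*(u)=a_*T_u$ and $\psi_*(v)=T_vb_*$. These give a rank factorization of $H_d$. After a change of basis, we may assume that
$$\sum_{|u|\le d}\phi_*(u)^\top\phi_*(u)=\sum_{|v|\le d}\psi_*(v)\psi_*(v)^\top=\Lambda,$$
where $\Lambda$ is the diagonal matrix of nonzero singular values of $H_d$. For $|u|,|v|\le d$, let $z_u=\Lambda^{-1}\phi_*(u)^\top$ and $y_v=\Lambda^{-1}\psi_*(v)$. Then $\sum_u\|z_u\|$ and $\sum_v\|y_v\|$ are $\lesssim1$, and
$$\sum_u z_u\phi_*(u)=\sum_v\psi_*(v)y_v^\top=I,\qquad T_w=\sum_{u,v}z_uf(uwv)y_v^\top. \tag{5}$$
Thus $T_w$, $\phi_*(w)$ and $\psi_*(w)$ are $\tilde O(q^{|w|/4})$. In particular, $f,T,\phi_*,\psi_*$ all satisfy $\|\cdot\|_{\rm all}\lesssim1$. Moreover,
$$\sum_{|v|\le d}\mu(v)\psi_*(v)\psi_*(v)^\top\succeq\kappa^{-3}I. \tag{6}$$

**The network.** Fix $\theta$ as in Theorem 2. Put $g=g_\theta$, $r=g-f$, $\rho=\|r\|_L$ and $\bar\rho=\|r\|_{\rm all}$. The bound on $J$ gives
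$$\rho\le m\sqrt\lambda,\qquad \|\phi\|_L,\ \|\psi\|_L\le m,\qquad \|A\|_L\le m^{16}. \tag{7}$$
A dot denotes the derivative along a direction $\dot\theta$. Every direction used below has norm at most $m^{100}$, so the bound on $\nabla J$ gives
$$\Big|\langle r,\dot g\rangle+\lambda\big(\langle\phi,\dot\phi\rangle+\langle\psi,\dot\psi\rangle+\tau\langle A,\dot A\rangle\big)\Big|\le\lambda^2. \tag{8}$$

Reversing all words and transposing all matrices preserves the hypotheses and exchanges $\phi$ with $\psi$. Each statement below therefore has a *mirror* statement.

### A.2 Long words and short words

Let $M_t=\max_{|u|\le t}\|A_u\|\ge 1$.

**Lemma 1.** *If $\|X(w)\|\lesssim\alpha(|w|+1)^2q^{|w|/4}M_{|w|}$ for all $|w|>L$, then $\|X\|_{\rm all}\lesssim\|X\|_L+m^{-24}\alpha$.*

*Proof.* By (7), $\|A_u\|\le q^\ell m^{16}\le m^{17}$ for $|u|\le\ell$. Let $t>2\ell$. Cutting words into blocks of length $\ell$ gives $M_t^2\le m^{34(t/\ell+1)}\le m^{51t/\ell}$. For $|w|=t$, we have $\mu(w)\le q^{-2t}m^{-75t/\ell}$. The words longer than $L$ thus contribute
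$$\lesssim\alpha^2m^{-48}\sum_t(t+1)^4q^{-t/2}$$
to $\|X\|_{\rm all}^2$. ∎

Since $\|a\|,\|b\|\le m$, Lemma 1 gives $\|g\|_{\rm all}\lesssim1$ and $\|\psi\|_{\rm all}\lesssim m$. With sums over $|w|\le L$, define
$$P=\sum\mu\,\phi^\top\phi,\qquad Q=\sum\mu\,\psi\psi^\top,\qquad \Gamma=\sum\mu\,A^\top A,\qquad \Gamma'=\sum\mu\,AA^\top.$$

**Lemma 2.** *We have*
$$\|P+\tau\Gamma-Q-\tau\Gamma'\|\le\lambda, \tag{9}$$
*and $\|\phi(v)\|,\|\psi(v)\|\lesssim1$ for $|v|\le d$.*

*Proof.* For a matrix $X$ of norm one, take $\dot a=aX$, $\dot A_x=A_xX-XA_x$ and $\dot b=-Xb$. Then $\dot g=0$, $\dot\phi=\phi X$, $\dot\psi=-X\psi$ and $\dot A=AX-XA$. So (8) gives (9).

For $|v|\le d$, test (9) against $\psi(v)$ and drop the nonnegative term from $\Gamma'$:
$$\mu(v)\|\psi(v)\|^4\le\psi(v)^\top Q\psi(v)\le\sum_{|u|\le L}\mu(u)\big(g(uv)^2+\tau\|\psi(uv)\|^2\big)+\lambda\|\psi(v)\|^2.$$
The right side is $\lesssim1$ by (4), and $\mu(v)\ge\kappa^{-2}$. The bound on $\phi$ is the mirror statement. ∎

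### A.3 The candidate copy

Define
$$Y=\sum_{|v|\le d}\psi(v)y_v^\top,\qquad Z=\sum_{|u|\le d}z_u\phi(u).$$
By Lemma 2, $\|Y\|,\|Z\|\lesssim1$. The parts of the states that these matrices do not explain are
$$S=\phi-\phi_*Z,\qquad S'=\psi-Y\psi_*,\qquad\text{with size } s=\|S\|_L+\|S'\|_L\lesssim m.$$
We also use the following functions, whose second expressions follow from (5):
$$\begin{aligned}
U(w)&=ZA_w-T_wZ=\textstyle\sum_u z_uS(uw),\\
U'(w)&=A_wY-YT_w=\textstyle\sum_v S'(wv)y_v^\top,\\
R(w)&=Z\psi(w)-\psi_*(w)=\textstyle\sum_u z_ur(uw).
\end{aligned}$$
Likewise, $ZA_wY-T_w=\sum_{u,v}z_ur(uwv)y_v^\top$ and $aY-a_*=\sum_v r(v)y_v^\top$. Hence
$$ZY-I,\quad ZA_xY-T_x,\quad aY-a_*,\quad Zb-b_*\quad\text{are all }\tilde O(\rho). \tag{10}$$

**Lemma 3.** *The norms $\|S\|_{\rm all}$, $\|S'\|_{\rm all}$, $\|U\|_L$ and $\|U'\|_L$ are $\lesssim s$. Moreover,*
$$\|R\|_L\lesssim\bar\rho\lesssim\rho+m^{-24}s^2\lesssim m^{-22}.$$

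*Proof.* Telescoping over the factorizations $w=uxv$, with $x$ a letter, gives
$$S'(w)=A_wS'(\emptyset)+\sum_{uxv=w}A_uU'(x)\psi_*(v). \tag{11}$$
Both $S'(\emptyset)$ and $U'(x)$ involve only words of length at most $d+1$, so they are $\tilde O(s)$. Therefore
$$\|S'(w)\|\lesssim s(|w|+1)q^{|w|/4}M_{|w|},$$
and the mirror bound holds for $S$. Lemma 1 and (4) give the first claim.

Next, $r(w)=aS'(w)+(aY-a_*)\psi_*(w)$. Insert (11) and substitute $aA_u=\phi_*(u)Z+S(u)$. By (10), $ZS'(\emptyset)$ and $ZU'(x)$ are $\tilde O(\rho)$. Each remaining term contains a value of $S$ multiplied by $S'(\emptyset)$ or $U'(x)$. Thus
$$|r(w)|\lesssim(\rho+s^2)(|w|+1)^2q^{|w|/4}M_{|w|}.$$
Lemma 1, (4) and (7) complete the proof. ∎

### A.4 Alignment of $Y$ and $Z$

By (10) and $\|Y\|\lesssim1$, the least singular value of $Z$ is $\gtrsim1$. Put
$$G=(ZY)^{-1}ZZ^\top,\qquad W=Y-Z^\top G^{-1},\qquad \omega=\|W\|.$$
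Since $G=ZZ^\top+\tilde O(\rho)$, we have $G+G^\top\succeq0$, and $\|G\|,\|G^{-1}\|,\omega\lesssim1$. The matrix $W$ is the part of $Y$ orthogonal to the rows of $Z$:
$$ZW=0,\qquad W^\top Y=W^\top W,\qquad Z^\top=(Y-W)G.$$
For any function $X$ with $m$ rows, it follows that
$$\|Y^\top X\|_L\lesssim\omega\|X\|_L+\|ZX\|_L. \tag{12}$$
Also $AZ^\top=YTG+U'G-AWG$, so
$$\|AZ^\top-YTG\|_L\lesssim s+m^{16}\omega. \tag{13}$$

**Lemma 4.** $\omega\lesssim s+m\rho+\lambda$.

*Proof.* By (9),
$$\operatorname{tr}(ZQW)=\operatorname{tr}(ZPW)+\tau\operatorname{tr}(Z\Gamma W)-\tau\operatorname{tr}(Z\Gamma'W)+\tilde O(\lambda\omega).$$
We bound the four traces in turn.

Since $Z\psi=\psi_*+R$ and $W^\top\psi=W^\top W\psi_*+W^\top S'$, inequality (6) gives
$$\operatorname{tr}(ZQW)=\langle Z\psi,W^\top\psi\rangle\ge\kappa^{-3}\omega^2-\tilde O(\omega s+\omega m\bar\rho).$$
Since $\phi W=SW$,
$$|\operatorname{tr}(ZPW)|=|\langle\phi Z^\top,SW\rangle|\lesssim(1+s)s\omega.$$
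For the third trace,
$$\operatorname{tr}(Z\Gamma W)=\langle AZ^\top,AW\rangle=\langle TG,Y^\top AW\rangle+\langle U'G,AW\rangle-\operatorname{tr}(G^\top W^\top\Gamma W).$$
The subtracted term is nonnegative because $G+G^\top\succeq0$. By (12) and $ZAW=UW$, the other two terms are $\tilde O(m^{16}\omega(s+\omega))$. Finally, by (13),
$$\operatorname{tr}(Z\Gamma'W)=\langle T,W^\top AZ^\top\rangle+\langle U,W^\top A\rangle=\tilde O\big(m^{16}\omega(s+\omega)\big).$$

As $\tau=m^{-30}$, these bounds give
$$\omega^2\lesssim\omega(s+s^2+m\bar\rho+\lambda)+m^{-14}\omega^2.$$
We absorb the last term on the left. If $s\le1$, the claim follows from Lemma 3. If $s>1$, it follows from $\omega\lesssim1$. ∎

### A.5 Removing the superfluous states

**Lemma 5.** $\rho\lesssim m^3\lambda$ and $s\lesssim m^3\sqrt\lambda$.

*Proof.* **Step 1: a least-squares version of $Y$.** For $|v|\le j$, let
$$\bar y_v=\mu(v)\Big(\sum_{|v'|\le j}\mu(v')\psi_*(v')\psi_*(v')^\top\Big)^{-1}\psi_*(v).$$
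Then $\sum_v\psi_*(v)\bar y_v^\top=I$, and $\sum_v\|\bar y_v\|\lesssim1$ by (6). Put $\bar Y=\sum_{|v|\le j}\psi(v)\bar y_v^\top$ and $\bar S=\psi-\bar Y\psi_*$. By construction,
$$\sum_{|v|\le j}\mu(v)\bar S(v)\psi_*(v)^\top=0. \tag{14}$$
We have
$$\bar Y-Y=\sum_{|v|\le j}S'(v)\bar y_v^\top=-\sum_{|v|\le d}\bar S(v)y_v^\top.$$
The first expression gives $\|\bar Y-Y\|\lesssim s$ and $\|\bar S\|_{\rm all}\lesssim s$. The second gives $\|S'\|_L\lesssim\|\bar S\|_L$.

Define
$$\bar U(w)=A_w\bar Y-\bar YT_w=\sum_v\bar S(wv)\bar y_v^\top,\qquad \bar R(w)=\phi(w)\bar Y-\phi_*(w)=\sum_v r(wv)\bar y_v^\top,$$
and put $F=\bar U-\bar U*T^{(1)}$ and $D=\bar R-\bar R*T^{(1)}$. Explicitly,
$$F(\emptyset)=0,\quad F(ux)=A_u\bar U(x),\qquad D(\emptyset)=a\bar Y-a_*,\quad D(ux)=\phi(u)\bar U(x).$$
Use (3), (4), and the identity $ZA_w\bar Y-T_w=\sum_{u,v}z_ur(uwv)\bar y_v^\top$. They give
$$\|F\|_L\lesssim ms,\qquad \|D\|_L,\ \|ZF\|_L,\ \|Z\bar S\|_L\lesssim m\bar\rho. \tag{15}$$

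**Step 2: the direction.** Take
$$\dot a=D(\emptyset)Z,\qquad \dot A_x=\bar U(x)Z,\qquad \dot b=\bar S(\emptyset).$$
The product rule gives $\dot A=F*(ZA)$ and $\dot\phi=D*(ZA)$. Identity (11) also holds with $\bar S,\bar U$ in place of $S',U'$. Together with $Z\psi=\psi_*+R$, it gives
$$\dot\psi=\bar S+F*R,\qquad \dot g=\dot a\psi+a\dot\psi=r+D*R.$$

**Step 3: the loss term in (8).** If $|uv|\le L$, then $|u|\le\ell$ or $|v|\le\ell$. On words of length at most $\ell$, the functions $D$ and $R$ involve $r$ only on training words. Their restrictions to these words therefore have norms $\lesssim m\rho$. By (3), $\|D*R\|_L\lesssim m\rho\bar\rho$. Since $\bar\rho\lesssim m^{-22}$,
$$\langle r,\dot g\rangle\ge\rho^2/2.$$

**Step 4: the state terms.** By (15) and $\|ZA\|_L\lesssim m$, both $\langle\phi,\dot\phi\rangle$ and $\langle\psi,F*R\rangle$ are $\tilde O(m^3\bar\rho)$. Next,
$$\langle\psi,\bar S\rangle=\|\bar S\|_L^2+\langle\psi_*,\bar Y^\top\bar S\rangle.$$
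By (14), only words longer than $j$ contribute to the last inner product. The norm of $\psi_*$ on these words is $\lesssim q^{-j/4}\lesssim m^{-c}$. By (12), (15) and $\|\bar Y-Y\|\lesssim s$,
$$|\langle\psi_*,\bar Y^\top\bar S\rangle|\lesssim m^{-c}(s^2+\omega s+m\bar\rho).$$

**Step 5: the transition term.** Since $ZA=TZ+U$,
$$\langle A,\dot A\rangle=\langle A,F*U\rangle+\langle AZ^\top-YTG,\,F*T\rangle+\langle TG,(Y^\top F)*T\rangle.$$
By (12), (13) and (15), this is $\tilde O(m^{17}s(s+\omega)+m\bar\rho)$.

**Step 6: conclusion.** Lemmas 3 and 4, with $s\lesssim m$, give
$$m^3\bar\rho\lesssim m^3\rho+m^{-21}s^2,\qquad \omega s\lesssim s^2+m^2\rho+m\lambda.$$
We may assume $c\le1$. Substituting Steps 3 to 5 in (8) yields
$$\rho^2+\lambda\|S'\|_L^2\lesssim\lambda\big(m^{-c}s^2+m^3\rho+m\lambda\big).$$
The mirror inequality has $S$ in place of $S'$. Add the two and absorb the term $m^{-c}s^2$:
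$$\rho^2+\lambda s^2\lesssim\lambda m^3\rho+m\lambda^2.$$
This gives $\rho\lesssim m^3\lambda$, and then $s^2\lesssim m^6\lambda$. ∎

### A.6 Removing the unused transitions

Put $\nu=m^3\sqrt\lambda$. By Lemmas 4 and 5, $\rho,s,\omega\lesssim\nu$. Let $\Delta_w=A_w-YT_wZ$, and take the direction $\dot A_x=\Delta_x$, $\dot a=0$, $\dot b=0$. Then
$$\dot A_w=|w|A_w-\big((YT+U')*T^{(1)}*(TZ+U)\big)(w)=|w|\Delta_w+E(w),$$
where $\|E\|_L\lesssim\nu$. By (10), the functions
$$a\Delta=S-(aY-a_*)TZ,\qquad \Delta b=S'-YT(Zb-b_*),\qquad Z\Delta=U-(ZY-I)TZ$$
all satisfy $\|\cdot\|_L\lesssim\nu$. Since $\|a\|,\|b\|\lesssim1$, so do $\dot\phi=a\dot A$, $\dot\psi=\dot Ab$ and $\dot g=a\dot Ab$.

By (12), $\|Y^\top\Delta\|_L\lesssim m^{16}\nu$. Writing $A=\Delta+YTZ$, we obtain
$$\langle A,\dot A\rangle=\sum_{|w|\le L}\mu(w)|w|\,\|\Delta_w\|^2+\tilde O(m^{16}\nu).$$
Now (8) gives
$$\lambda\tau\sum_x\|\Delta_x\|^2\lesssim\lambda^2+\rho\nu+\lambda m\nu\lesssim\lambda m^3\nu.$$
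Hence $\sum_x\|\Delta_x\|^2\lesssim m^{36}\sqrt\lambda$. Also $a-a_*Z=S(\emptyset)$ and $b-Yb_*=S'(\emptyset)$ are $\tilde O(\nu)$.

Finally, replace $Y$ by $Y(ZY)^{-1}$. This changes $Y$ by $\tilde O(\rho)$ and makes $ZY=I$ exact. We obtain a copy $\theta^\circ$ of the minimal automaton, with $\|Y\|,\|Z\|\lesssim1$, such that
$$\|\theta-\theta^\circ\|\le m^{19}\lambda^{1/4}\le\lambda^{1/5}.$$
This proves Theorem 2. ∎

## Appendix B. Proof of Theorem 1

We use the following bound, valid in either the Frobenius or the operator norm. Suppose that $\|A_u\|\le M$ for all $|u|\le t$, and that $\|A'_x-A_x\|\le\delta$ for all $x$. Expanding the product according to the positions at which the perturbation occurs gives, for $|w|=t$,
$$\|A'_w-A_w\|\le\sum_{i\ge1}\binom ti\delta^iM^{i+1}=M\big((1+M\delta)^t-1\big). \tag{16}$$

Put $n=q^\ell\le m^{1/100}$. For $C$ large, $|\Sigma^{\le L+1}|\le n^3$ and $\sum_{|w|\le L}|f(w)|\le n^3$. Also $4^L\le n^4$.

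### B.1 Initialization

**Lemma 6.** *With probability at least $1-m^{-1/4}/2$, the initialization $\theta_0$ has the following properties. First, $\|A_x\|_{\rm op}\le3$ for all $x$. Second, there are orthonormal row vectors $e(w)$, $|w|\le L+1$, with $e(\emptyset)=a/\sqrt m$ and*
$$\|e(u)A_x-e(ux)\|\le m^{-1/4}\qquad\text{for all } |u|\le L,\ x\in\Sigma.$$

*Proof.* An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has operator norm above 3 with probability at most $e^{-m/2}$ [DS01].

Process the words in order of length. Let $e(ux)$ be the normalized component of $e(u)A_x$ orthogonal to the vectors already defined. The unit vector $e(u)$ is determined by the past and is orthogonal to all vectors previously multiplied by $A_x$. Conditionally on the past, $e(u)A_x$ is therefore $\mathcal N(0,I/m)$.

If $i\le n^3$ vectors have been defined, then
$$\mathbb E\|e(u)A_x-e(ux)\|^2\le\frac im+\mathbb E\Big(\frac{\chi^2_{m-i}}m-1\Big)^2\le\frac{4n^3}m.$$
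By Markov's inequality and a union bound, the total failure probability is at most $4n^6m^{-1/2}+qe^{-m/2}$. ∎

Assume this event, and let $\mathcal B$ be the ball of radius $m^{-1/4}$ around $\theta_0$. In $\mathcal B$, we have $\|A_x\|_{\rm op}\le4$ and $\|b\|\le m^{-1/4}$. Induction on the length gives
$$\|\phi(w)/\sqrt m-e(w)\|\le4^{|w|}m^{-1/4}\qquad (|w|\le L+1).$$
The gradient of $g_\theta(w)$ with respect to $b$ is $\phi(w)^\top$. Its gradient with respect to the other parameters has norm at most $2(L+2)4^{L+1}m^{1/4}$. Thus $\nabla g_\theta(w)/\sqrt m$ is within $m^{-1/6}$ of $e(w)$, placed in the coordinates of $b$. Consequently, for $|w|,|w'|\le L+1$,
$$\big|\nabla g_\theta(w)\cdot\nabla g_\theta(w')-m\mathbf 1_{w=w'}\big|\le3m^{5/6}. \tag{17}$$

Write $J=\rho^2+\lambda\,\mathrm{Reg}$. The same bounds show that
$$\mathrm{Reg}\le10m\quad\text{and}\quad\|\nabla\mathrm{Reg}\|\le m^2\qquad\text{in }\mathcal B. \tag{18}$$
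In particular, $J(\theta_0)\le m$.

### B.2 Descent

Suppose that $J(\theta)\le m$. Since $\mu(w)\ge m^{-151}$ on training words, $a$, $b$ and all $A_w$ with $|w|\le L$ have norm at most $1/\lambda$. By (16), their norms are at most $2/\lambda$ within distance $\lambda^2$ of $\theta$.

Consider $g_\theta(w)$, $\phi(w)$, $\psi(w)$ and $A_w$, and their first two derivatives along a unit direction. Each is a sum of at most $(L+2)^2$ products. Apart from components of the direction, each product has at most five factors, all of norm at most $2/\lambda$. All these quantities are therefore at most $\lambda^{-6}$.

It follows that the gradient and Hessian of $J$ are bounded by $\lambda^{-13}$ in this neighborhood. The noise vectors have fourth moment at most 1, so the gradient from one example has second moment at most $\lambda^{-25}$. By Chebyshev's inequality,
$$\|\widehat\nabla-\nabla J(\theta)\|\le\lambda^4 \tag{19}$$
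except with conditional probability $\lambda^{27}$.

If (19) holds and the algorithm does not stop, the step has length at most $\lambda^2$, and Taylor's formula gives
$$J(\theta-\eta\widehat\nabla)\le J(\theta)-\tfrac\eta2\|\widehat\nabla\|^2\le J(\theta)-\lambda^{22}/8.$$
By induction and a union bound, the following holds except with probability $\lambda$. Inequality (19) holds at every step, $J$ decreases, and the algorithm stops within $8m\lambda^{-22}\le\lambda^{-23}$ steps. At the final iterate, $\|\nabla J\|\le\lambda^3$. Assume this event as well.

### B.3 Memorization

With sums over training words, put
$$V=\sum|r(w)|,\qquad \zeta=\sum\mu(w)|r(w)|.$$
Initially $V\le n^3$. Consider an iterate in $\mathcal B$ with $V\le n^3$ and $\rho^2>\lambda$. Then $m^{-76}\sqrt\lambda\le\zeta\le n^3$. By (18) and (19),
$$\Big\|\widehat\nabla-2\sum_{|w|\le L}\mu(w)r(w)\nabla g_\theta(w)\Big\|\le\lambda m^2+\lambda^4\le\zeta.$$
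Hence $\|\widehat\nabla\|\le5\sqrt m\,\zeta$.

Within distance $\lambda^2$ of $\mathcal B$, the second derivatives of $g_\theta(w)$ are at most $\lambda^{-6}$ for all $|w|\le L+1$. By (17) and Taylor's formula, the step $-\eta\widehat\nabla$ therefore changes $g_\theta(w)$ by
$$-2\eta m\,\mu(w)r(w)\mathbf 1_{|w|\le L}+E_w,\qquad |E_w|\le7\eta m^{5/6}\zeta. \tag{20}$$
Since $2\eta m\le1$, this step decreases $V$ by at least
$$2\eta m\zeta-7n^3\eta m^{5/6}\zeta\ge\eta m\zeta.$$
Each output changes by at most $3\sqrt m\,\eta\|\widehat\nabla\|$. The decrease of $V$ thus forces $\|\widehat\nabla\|\ge\sqrt m\,\zeta/(3n^3)>\lambda^3$, so the algorithm does take the step.

Over consecutive such steps, $\sum\eta m\zeta\le n^3$. Their total length is thus at most $5n^3/\sqrt m<m^{-1/4}$. By induction, the iterates stay in $\mathcal B$ and the algorithm continues until it reaches an iterate with $\rho^2\le\lambda$.

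At that iterate, $|r(w)|\le m^{76}\sqrt\lambda\le m^{-100}$ on training words. For $|w|=L+1$, the output started at zero, so summing (20) gives
$$|g_\theta(w)|\le7n^3m^{-1/6}\le m^{-1/10}.$$
This proves (i).

By (18), the same iterate has $J\le\lambda(1+10m)\le\lambda m^2$. Since $J$ decreases, the final iterate satisfies both hypotheses of Theorem 2. This proves (ii). The total failure probability is at most $m^{-1/4}/2+\lambda\le m^{-1/4}$. ∎

## Appendix C. Proofs of Corollaries 1 and 2

Let $\theta^\circ=(a^\circ,A^\circ,b^\circ)$ be the copy from Section A.6, and put $\delta=\lambda^{1/5}$. Then $\|a^\circ\|,\|b^\circ\|\lesssim1$. For nonempty $w$ we have $A^\circ_w=YT_wZ$, so (5) gives
$$\|A_w^\circ\|_{\rm op}\lesssim\sum_{|u|,|v|\le d}|f(uwv)|. \tag{21}$$

*Proof of Corollary 1.* By (21), $M=\max_{|w|\le N}\|A^\circ_w\|_{\rm op}\lesssim B$. The assumption on $\lambda$ gives $NM\delta\le1$. By (16), $\|A_w-A_w^\circ\|_{\rm op}\le2NM^2\delta$ for $|w|\le N$. Including the errors in $a$ and $b$, we get
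$$|g_\theta(w)-f(w)|\lesssim NB^2\delta.$$
The hidden factor is at most $m$, which proves the claim. ∎

*Proof of Corollary 2.* The model is a weighted automaton of dimension $k$, and the matrix of pair probabilities is a submatrix of $H_1$. Hence $f$ has rank $k$ and $\sigma_k(H_1)\ge\sigma$. As $0\le f\le1$, the stated bound on the complexity follows.

For all $u,v,t$, we have $\sum_{|w|=t}f(uwv)\le1$. By (21),
$$M=\sup_t\sum_{|w|=t}\|A^\circ_w\|_{\rm op}\lesssim1.$$
Sum the expansion used in (16) over all words of length $N$. Each unperturbed block contributes at most $M$, and each perturbed position contributes at most $q\delta$. Thus
$$\sum_{|w|=N}\|A_w-A^\circ_w\|_{\rm op}\le M\big((1+qM\delta)^N-1\big)\lesssim N\delta.$$
Including the errors in $a$ and $b$ gives $\sum_{|w|=N}|g_\theta(w)-f(w)|\le mN\delta\le\epsilon$. ∎
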